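\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Vanishing Entropy in Major-Minor Mean Field Games of Stopping with Observed Actions: A Money-Burning Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite-horizon, discrete-time major-minor mean field game of stopping with continuous data, in which the minor players observe the major player's action. Her problem is regularized by entropy with weight $\lambda$, either on an equidistributed grid of $N$ actions or on her whole compact action set ($N=\infty$). We show that, as $\lambda\to0$ and $\lambda\ln N\to c\in[0,\infty]$, every limit of regularized equilibria is a subgame-perfect equilibrium of a different game, in which she can send public messages and publicly burn up to $c$ units of reward per period. Conversely, every equilibrium of that game is such a limit if vanishing Borel perturbations of the rewards are allowed. On grids, no perturbation is needed for a residual set of games. Burning can be unavoidable. For every $c>0$ we give a two-period game with affine rewards that has relaxed equilibria, although no sequence of its regularized equilibria, on uniform grids or on the whole interval, approaches one.
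\end{abstract}

\section{Introduction}

Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}. In one variant of the theory the players choose stopping times \cite{BDT,CDL,Nutz}. In another, a major player influences the whole population \cite{CZ,Huang}. Yu, Zhang, Zhang and Zhou \cite{YZZZ} combined the two in discrete time. They add $\lambda$ times the entropy of the major player's control to her reward, construct regularized equilibria, and prove that their limit points as $\lambda\to0$ are relaxed equilibria of the original game.

Similar limit theorems hold in many settings. McKelvey and Palfrey \cite{MP} proved one for finite extensive games. Recent ones concern MFGs of stopping \cite{DDFX}, time-inconsistent MFGs \cite{BWYZ}, and finite-state Stackelberg stopping games \cite{ZZ}. For one-shot zero-sum games, Nguyen et al.\ \cite{Ng} show that the worst-case error is of order $\lambda\ln N$ with $N$ actions, and is $O(\lambda|\ln\lambda|)$ for H\"older payoffs on a torus.

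In \cite{YZZZ} the major player may have a continuum of actions, but the population sees only her state, which takes finitely many values. Yet her action is often the most visible thing about her, as when it is a price or an interest rate. We therefore ask: \emph{what do regularized equilibria converge to when the minor players see the action?}

They need not converge to equilibria. In \cite{YZZZ} the value of an action is a Lipschitz function of that action, uniformly in $\lambda$, and so the entropy is $O(|\ln\lambda|)$ \cite[Lemma 5.1]{YZZZ}. With observed actions, the regularity of this function is decided by the population. Suppose that it reacts favorably only to actions in a set of measure $e^{-b/\lambda}$. Then the major player pays about $b$ in entropy to hit that set, however small $\lambda$ is, and everyone sees whether she has done so. In the limit she is burning money in public. On a grid of $N$ actions she can burn at most $\lambda\ln N$.

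We prove three results. Throughout, the data are continuous, the major player's state space is finite, the minor players' state space is compact, and $\lambda\ln N\to c$. A \emph{$c$-equilibrium} is a subgame-perfect equilibrium of the game in which the major player accompanies each action with a public message and a public sacrifice of at most $c$.
\begin{enumerate}
\item Every limit of regularized equilibria is a $c$-equilibrium. If vanishing Borel perturbations of the rewards are allowed, the limits are exactly the $c$-equilibria. This holds on equidistributed grids and on the whole action set (Theorem \ref{thm:main}).
\item On grids, the limits of the unperturbed regularized equilibria are exactly the $c$-equilibria for a residual set of games (Theorem \ref{thm:generic}). For $c>0$ there is an open set of two-period games in which the $c$-equilibria include non-equilibrium play (Proposition \ref{prop:open}).
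\item For each $c>0$ there is an affine game in which \emph{every} sequence of regularized equilibria, on uniform grids or on $[0,1]$, stays away from all relaxed equilibria (Theorem \ref{thm:example}). For these schemes, vanishing entropy thus yields equilibria (with messages) in all games if and only if $\lambda\ln N\to0$.
\end{enumerate}
On the whole action set we prove neither the generic statement nor, outside the examples, the existence of unperturbed regularized equilibria. Such existence questions are delicate when the common information is uncountable; see the discussion in \cite{FP}.

Several ingredients come from game theory. Harris, Reny and Robson \cite{HRR} showed that games with observed continuous actions call for public randomization, and Manelli \cite{Man} showed that limits of finite signaling games call for cheap talk. Our case $c=0$ is an analogue of their results. Money burning is due to van Damme \cite{vD} and to Ben-Porath and Dekel \cite{BD}. The reading of entropy as a cost of precision appears in \cite{MW}. Fudenberg, Kreps and Maskin \cite{FKM} make a large player willing to mix by penalizing her better actions. We use a recursion in the style of \cite{APS} on nested distributions \cite{PP}, nearby games in the spirit of \cite{FL}, and essential equilibria in the sense of \cite{WJ}. To our knowledge, it is new that the entropy term survives as burnt money, and so is the description of the limits for $c>0$.

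Section \ref{s2} sets up the game and the equilibrium notions. Section \ref{s3} gives the topology and the assumptions. Sections \ref{s4}, \ref{s5} and \ref{s6} prove the three results in turn. The appendix proves three auxiliary lemmas.

\paragraph{Notations}
For a compact metric space $E$, the sets $\cP(E)$ and $\cP^{\rm sub}(E)$ of probability and subprobability measures carry the weak topology. We write $r^\pm=\max(\pm r,0)$, and $\mathrm{KL}$ denotes relative entropy. A set is residual if its complement is a countable union of nowhere dense sets.

\section{Problem Formulation}\label{s2}

The dates are $0,\dots,T$. The major player has a finite state space $S^0$ and a compact action set $A\subset\mathbb R^\ell$ of positive Lebesgue measure. Let $\kappa$ be normalized Lebesgue measure on $A$. The minor players have a compact metric state space $S$ and initial law $\nu_0\in\cP(S)$. Put $\cM=\cP^{\rm sub}(S)$.

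\subsection{Transition Law}
The major player's initial state is fixed. The public history at date $t$ is
\[
u=(a_0,z_1,\dots,a_{t-1},z_t)\in W_t:=(A\times S^0)^t,\qquad W_0=\{\emptyset\}.
\]
In \cite{YZZZ} it consists of the states $z_s$ only.

At a date $t<T$, the active minor players split into a part $\mu\in\cM$ that stops and a part $m\in\cM$ that stays. At the same time the major player chooses $a\in A$. Her next state has law $P^0_{t+1}(u,a,m;\cdot)$. A staying minor player moves from $x$ according to $P_{t+1}(x,u,m;\cdot)$, so the next active population is
\[
\nu_t^+(u,m):=\int_S P_{t+1}(x,u,m;\cdot)\,m(dx).
\]
A \emph{profile} consists of Borel maps $\mu_t,m_t:W_t\to\cM$, with $m_T=0$, and $\alpha_t:W_t\to\cP(A)$. It is \emph{consistent} at $u\in W_t$ if
\begin{equation}\label{cons}
\mu_t(u)+m_t(u)=\nu_t(u),\qquad\text{where }\nu_{t+1}(u,a,z):=\nu_t^+(u,m_t(u)).
\end{equation}

\subsection{Objective Functionals}
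All players take the maps $\mu_t,m_t$ as given. A minor player earns $f_t(x,u,m_t(u))$ for staying and $g_t(x,u,\mu_t(u))$ for stopping. His value $\phi_t$ and his gain $D_t$ from stopping rather than staying are given by $\phi_T=g_T$, $\phi_t=g_t+D_t^-$ and
\begin{equation}\label{gap}
\begin{split}
D_t(x,u)={}&g_t(x,u,\mu)-f_t(x,u,m)\\
&-\int_A\sum_z P^0_{t+1}(u,a,m;z)\int_S\phi_{t+1}(x',(u,a,z))\,P_{t+1}(x,u,m;dx')\,\alpha_t(u)(da),
\end{split}
\end{equation}
where $(\mu,m)=(\mu_t(u),m_t(u))$. The population is \emph{optimal} at $u\in W_t$, $t<T$, if
\begin{equation}\label{minor}
\int_S D_t^-(x,u)\,\mu_t(u)(dx)+\int_S D_t^+(x,u)\,m_t(u)(dx)=0.
\end{equation}
For a consistent profile, the expected sum over $t$ of the left side is the population's loss relative to optimal stopping. So \eqref{minor} holds almost surely if and only if the population solves the linear program of \cite{YZZZ}.

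The major player earns $f^0_t(u,a,m_t(u))$ at $t<T$ and $V_T(u):=g^0(u,\mu_T(u))$ at $T$. Given her value $V_{t+1}$, put
\[
Q_t(u,a)=f^0_t(u,a,m_t(u))+\sum_zP^0_{t+1}(u,a,m_t(u);z)\,V_{t+1}(u,a,z).
\]
Her control is optimal after every history if and only if, for all $t<T$ and $u$,
\begin{equation}\label{major}
V_t(u)=\max_aQ_t(u,a)\quad\text{and}\quad\alpha_t(u)\text{ is carried by the maximizers.}
\end{equation}

\subsection{Notions of equilibrium}
The first two definitions adapt Definitions 2.4 and 2.9 of \cite{YZZZ} to our histories.

\begin{definition}[Relaxed Equilibrium]
A profile is a relaxed equilibrium if $\alpha$ maximizes the major player's expected reward, and \eqref{cons} and \eqref{minor} hold almost surely. It is perfect if \eqref{cons}, \eqref{minor} and \eqref{major} hold at every history.
\end{definition}

\begin{definition}[Regularized Equilibrium]
Let $\lambda>0$, and let $\kappa'$ be $\kappa$ or the uniform law on a finite subset of $A$. Restrict the actions to $\supp\kappa'$. A profile is a $(\lambda,\kappa')$-regularized equilibrium if at every history it satisfies \eqref{cons}, \eqref{minor} and
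\begin{equation}\label{gibbs}
V_t(u)=\lambda\ln\int e^{Q_t(u,a)/\lambda}\kappa'(da),\qquad \alpha_t(u)(da)=e^{(Q_t(u,a)-V_t(u))/\lambda}\kappa'(da).
\end{equation}
\end{definition}

Formula \eqref{gibbs} solves the major player's problem when $-\lambda\,\mathrm{KL}(\alpha_t\,|\,\kappa')$ is added to her running reward. Up to a constant, this term is $\lambda$ times the Shannon entropy.

\begin{definition}[$c$-Equilibrium]
Let $c\in[0,\infty]$. In the extended game, a move of the major player is a triple $(a,b,s)$: an action $a\in A$, a finite amount $b\in[0,c]$ that is subtracted from her reward, and a message $s\in[0,1]$. Histories record the whole triple, but $b$ and $s$ have no other effect on rewards or transitions. A $c$-equilibrium is a perfect relaxed equilibrium of the extended game.
\end{definition}

\begin{example}\label{ex:coord}
Let $T=2$ and $A=[0,1]$. Let $S^0$ and $S$ be singletons, so that $\cM=[0,1]$. For $\beta\in(0,1]$ take
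\[
f^0_t=0,\quad g^0=\beta\mu,\quad g_t=0,\quad f_0=1,\quad f_1=2m-1.
\]
Everyone stays at date $0$. At date $1$, both ``all stay'' and ``all stop'' are strict equilibria of the population, and the major player prefers the first. Suppose that all stay exactly when $a_0\le(1+e^{\beta/\lambda})^{-1}$. This gives a $(\lambda,\kappa)$-regularized equilibrium in which she earns $\beta$ or $0$ with equal probabilities, although she could secure $\beta$. Her loss is $\beta/2$ for every $\lambda$. These data satisfy the assumptions of \cite{YZZZ}; only the information has changed.
\end{example}

\section{Technical Assumptions}\label{s3}

Fix $M>0$, taken large enough in the examples.

\begin{assumption}\label{a1}
The support of $\kappa$ is $A$. The coefficients of the game $G=(P^0,P,f^0,g^0,f,g)$ are jointly continuous, and the rewards have supremum norm less than $M$.
\end{assumption}

\begin{assumption}\label{a2}
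We have $\lambda_n>0$, $\lambda_n\to0$, and one of the following holds.
\begin{enumerate}
\item[(i)] \emph{(Grids)} $\kappa_n$ is uniform on a set $A_n\subset A$ of $N_n$ points, $\kappa_n\to\kappa$ weakly, and $\lambda_n\ln N_n\to c\in[0,\infty]$.
\item[(ii)] \emph{(Continuum)} $\kappa_n=\kappa$, $A_n=A$ and $N_n=c=\infty$.
\end{enumerate}
\end{assumption}

Both assumptions are in force from now on. In case (i), $N_n\to\infty$ because $\kappa$ has no atoms.

A \emph{level-$n$ equilibrium} is a $(\lambda_n,\kappa_n)$-regularized equilibrium. An \emph{$\eps$-tilted} one is defined in the same way, with the rewards $f^0_t+\xi_t(u,a)$ and $g_t+\zeta_t(x,u)$ for $t<T$. Here the \emph{tilts} $\xi_t,\zeta_t$ are some Borel functions bounded by $\eps$, and $\zeta_t$ is continuous in $x$. We always take $\eps$ small enough to keep the rewards below $M$.

\medskip\noindent\textbf{Topology.}
Let $(\varphi_j)_{j\ge1}$ be dense in the unit ball of $C(S)$. The norm $\|\sigma\|_*^2=\sum_j2^{-j}(\int\varphi_j\,d\sigma)^2$ metrizes $\cM$. Let $\mathfrak G$ be the set of games satisfying Assumption \ref{a1}, with the uniform distance between coefficients. It is an open subset of a complete metric space, hence a Baire space.

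To compare equilibria with different sets of histories, we record them as \emph{plans}. Let $\Pi$ be the set of $(\mu,m,v)\in\cM^2\times\mathbb R$ with $\mu+m\in\cM$ and $|v|\le(T+1)M$. Define compact metric spaces by
\[
\Pi_T=\Pi,\qquad \mathcal Y_t=A\times\Pi_{t+1}^{S^0},\qquad \Pi_t=\Pi\times\cP(\mathcal Y_t).
\]
We write $\pi=(\mu,m,v,\eta)$, $\nu(\pi)=\mu+m$ and $y=(a,(\pi_z)_z)\in\mathcal Y_t$.

A profile with values $V_t$ has at $u$ the plan $\pi_t(u)=(\mu_t(u),m_t(u),V_t(u),\eta)$, where $\eta$ is the law under $\alpha_t(u)$ of
\[
y_t(u,a):=\big(a,(\pi_{t+1}(u,a,z))_z\big).
\]
At date $T$ there is no $\eta$. These maps are Borel, by backward induction. The same definition applies in the extended game, where $y_t$ depends on $(a,b,s)$ but its first entry is only $a$. \emph{The plan} of a profile is $\pi_0(\emptyset)$. It determines, continuously, the \emph{law of play}, that is, the joint law of the actions, the major player's states and the mean fields. Our objects of study are
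\begin{align*}
\cB^c(G)&=\{\text{plans of $c$-equilibria}\},\\
\cL(G)&=\{\text{limits, along subsequences $n\to\infty$, of plans of untilted level-$n$ equilibria}\}.
\end{align*}

The players' incentives can be read from a plan. Using the untilted rewards, put
\[
\hat Q_t(u,m,y)=f^0_t(u,a,m)+\sum_zP^0_{t+1}(u,a,m;z)\,v(\pi_z).
\]
Define functions of $(x,u,\pi)$ by $\hat\phi_T=g_T(x,u,\mu)$, $\hat\phi_t=g_t(x,u,\mu)+\hat D_t^-$ and
\begin{align*}
\hat D_t(x,u,\pi)={}&g_t(x,u,\mu)-f_t(x,u,m)\\
&-\int\sum_zP^0_{t+1}(u,a,m;z)\int_S\hat\phi_{t+1}(x',(u,a,z),\pi_z)\,P_{t+1}(x,u,m;dx')\,\eta(dy).
\end{align*}
Finally, let $R_t(u,\pi)=\int\hat D_t^-\,d\mu+\int\hat D_t^+\,dm$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:hat}
The maps $\nu_t^+,\hat Q_t,\hat D_t,R_t$ are continuous. For any profile, if $Q_t$ and $D_t$ are computed with tilts bounded by $\eps\ge0$, then
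\[
|Q_t(u,a)-\hat Q_t(u,m_t(u),y_t(u,a))|\le\eps,\qquad |D_t(x,u)-\zeta_t(x,u)-\hat D_t(x,u,\pi_t(u))|\le\eps,
\]
and $D_t$ is continuous in $x$.
\end{lemma}

For a fixed finite $A_n$, a \emph{grid game} is a list of continuous coefficients given only at the finitely many actions and histories built from $A_n$. In a grid game we impose the bound $M$ on the major player's rewards only.

\begin{lemma}\label{lem:grid}
Every grid game has a level-$n$ equilibrium. Such an equilibrium is determined by its mean field $\sigma=(\mu_t(u),m_t(u))_{t,u}$. The set of pairs (grid game, equilibrium mean field) is closed, and the plan is continuous on it.
\end{lemma}

\section{Limits of Regularized Equilibria}\label{s4}

We first describe $\cB^c(G)$ recursively. Let $\cE_T^c$ be the set of $(u,\pi)\in W_T\times\Pi_T$ with $m=0$ and $v=g^0(u,\mu)$. For $t<T$, the set of credible continuations is
\[
F_t(u,m)=\big\{y\in\mathcal Y_t:\ ((u,a,z),\pi_z)\in\cE^c_{t+1}\text{ and }\nu(\pi_z)=\nu_t^+(u,m)\text{ for all }z\big\}.
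\]
Let $\cE^c_t$ be the set of $(u,\pi)\in W_t\times\Pi_t$ such that:
\begin{enumerate}
\item[(E1)] $R_t(u,\pi)=0$;
\item[(E2)] every $y\in\supp\eta$ lies in $F_t(u,m)$ and satisfies $v\le\hat Q_t(u,m,y)\le v+c$;
\item[(E3)] every $a\in A$ is the first entry of some $y\in F_t(u,m)$ with $\hat Q_t(u,m,y)\le v$.
\end{enumerate}
For $c>0$ the major player need not be indifferent among the actions she uses. There is no slack in (E3), however: every action must admit a credible continuation that is no better than the worst one on the path.

\begin{lemma}\label{lem:rec}
The sets $\cE_t^c$ are compact, and $\cB^c(G)=\{\pi:(\emptyset,\pi)\in\cE^c_0,\ \nu(\pi)=\nu_0\}$.
\end{lemma}

The proof is in the appendix. The amount burnt along with $y$ is $\hat Q_t(u,m,y)-v$.

\begin{lemma}\label{lem:upper}
Let $\eps_n\to0$. For $n$ in a subsequence, take an $\eps_n$-tilted level-$n$ equilibrium and one of its histories $u_n\in W_t$. Then every limit point of $(u_n,\pi^n_t(u_n))$ lies in $\cE^c_t$.
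\end{lemma}

\begin{proof}
We use backward induction. The case $t=T$ follows from the continuity of $g^0$. Let $t<T$, and pass to a subsequence converging to $(u,\pi)$. By \eqref{minor} and Lemma \ref{lem:hat}, $R_t(u_n,\pi_t^n(u_n))\le2\eps_n$. This gives (E1).

Write $Q^n(a),V^n,\alpha^n,y^n(a)$ for the objects at $u_n$. Suppose that $a_n\in A_n$ and $y^n(a_n)\to y$ along a further subsequence. Then the induction hypothesis and Lemma \ref{lem:hat} give
\begin{equation}\label{pass}
y\in F_t(u,m),\qquad Q^n(a_n)\to\hat Q_t(u,m,y).
\end{equation}
Both $\alpha^n$ and $\kappa_n$ have mass one, so \eqref{gibbs} implies
\begin{equation}\label{tails}
\alpha^n\big(Q^n<V^n-\sqrt{\lambda_n}\big)\le e^{-1/\sqrt{\lambda_n}},\qquad
\kappa_n\big(Q^n>V^n+\sqrt{\lambda_n}\big)\le e^{-1/\sqrt{\lambda_n}}.
\end{equation}

Let $y\in\supp\eta$. Every open neighborhood $O$ of $y$ satisfies $\liminf\alpha^n(y^n\in O)\ge\eta(O)>0$. By the first bound in \eqref{tails}, we can choose $a_n\in A_n$ along a subsequence with $y^n(a_n)\to y$ and $Q^n(a_n)\ge V^n-\sqrt{\lambda_n}$. On grids, $\alpha^n(\{a_n\})\le1$ also gives $Q^n(a_n)\le V^n+\lambda_n\ln N_n$. Now \eqref{pass} yields (E2).

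Let $a\in A$. Every open neighborhood $B$ of $a$ satisfies $\liminf\kappa_n(B)\ge\kappa(B)>0$. By the second bound in \eqref{tails}, we can choose $a_n\in A_n$ along a subsequence with $a_n\to a$ and $Q^n(a_n)\le V^n+\sqrt{\lambda_n}$. By \eqref{pass}, any limit point of $y^n(a_n)$ satisfies (E3).
\end{proof}

For the converse we treat nearby subgames simultaneously. The subgame $(u',\nu')\in W_t\times\cM$ starts at the history $u'$ with active population $\nu'$. At level $n$, only the subsequent actions are restricted to $A_n$. A family of tilted equilibria of subgames is \emph{Borel} if its profiles and tilts are jointly Borel in the index and their other arguments.

\begin{lemma}\label{lem:lower}
Let $(u,\pi)\in\cE^c_t$, and let $\eps>0$ be small. There is a neighborhood $O$ of $(u,\nu(\pi))$ with the following property. For all large $n$, the subgames $(u',\nu')\in O$ have a Borel family of $\eps$-tilted level-$n$ equilibria whose plans are within $\eps$ of $\pi$.
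\end{lemma}

\begin{proof}
The case $t=T$ follows from the continuity of $g^0$. Let $t<T$ and assume the result at $t+1$. Write $\nu=\nu(\pi)$ and $\bar D=\hat D_t(\cdot,u,\pi)$. Choose $\gamma\in(0,\eps)$ such that
\begin{equation}\label{gam}
\|\hat D_t(\cdot,u',\pi')-\bar D\|_\infty\le\eps/3\quad\text{whenever $u',\pi'$ are within $\gamma$ of $u,\pi$.}
\end{equation}
Approximate $\eta$ by $\sum_{i\le k}p_i\delta_{y_i}$, with $y_i\in\supp\eta$, $p_i>0$ and $\sum_ip_i=1$. If the approximation is close enough and $\delta\in(0,\min(\gamma,\eps/3))$ is small enough, the following holds.
\begin{itemize}
\item[$(*)$] A plan $(\mu',m',v',\eta')$ is within $\gamma$ of $\pi$ provided that $\mu',m',v'$ are within $\delta$ of $\mu,m,v$, and $\eta'\ge(1-\delta)\sum_ip_i\eta_i'$ for some probabilities $\eta_i'$ carried by the $\delta$-balls around the $y_i$.
\end{itemize}

\textit{Step 1: Continuations.}
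Let $y=(a,(\pi_z))\in F_t(u,m)$, and apply the induction hypothesis to each $\pi_z$ with a small enough tolerance. As $\nu_t^+$ and $\hat Q_t$ are continuous, we obtain open neighborhoods $B_y$ of $a$ and $O_y$ of $(u,m)$ with this property. For large $n$, the subgames $((u',a',z),\nu_t^+(u',m'))$ have $\delta$-tilted level-$n$ equilibria, Borel in $(a',u',m')\in B_y\times O_y$, whose plans $\pi_z'$ satisfy
\begin{equation}\label{cont}
y':=(a',(\pi'_z))\text{ is within $\delta$ of }y,\qquad|\hat Q_t(u',m',y')-\hat Q_t(u,m,y)|\le\delta.
\end{equation}
We refer to the use of these equilibria as \emph{continuing with $y$}.

By (E3) and the compactness of $A$, there are $y_{k+1},\dots,y_l\in F_t(u,m)$ with $\hat Q_t(u,m,y_j)\le v$ whose sets $B_{y_j}$ cover $A$. Put $O'=\bigcap_{i\le l}O_{y_i}$.

\textit{Step 2: The population's decision.}
By (E1), the density $d\mu/d\nu$ equals $1$ on $\{\bar D>0\}$ and $0$ on $\{\bar D<0\}$, $\nu$-a.e. It therefore lies between the continuous functions
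\[
\chi_-=\min(1,3\bar D^+/\eps)\ \le\ \chi_+=1-\min(1,3\bar D^-/\eps).
\]
Approximate the density in $L^1(\nu)$ by a continuous function $\chi$. Truncation does not increase the error, so we may assume $\chi_-\le\chi\le\chi_+$. In the subgame $(u',\nu')$ set $\mu'=\chi\nu'$ and $m'=(1-\chi)\nu'$. These depend continuously on $\nu'$. If the $L^1$ error is small enough, there is thus a neighborhood $O$ of $(u,\nu)$ on which $(u',m')\in O'$ and $u',\mu',m'$ are within $\delta$ of $u,\mu,m$.

\textit{Step 3: The major player's problem.}
For $i\le k$ put $b_i=\hat Q_t(u,m,y_i)-v$, which lies in $[0,c]$ by (E2). For large $n$ there are disjoint Borel sets $K_i\subset B_{y_i}\cap A_n$, depending on $n$, with
\begin{equation}\label{cells}
-\lambda_n\ln\kappa_n(K_i)\to b_i.
\end{equation}
To see this, let $\omega=\min_{i\le k}\kappa(B_{y_i})/(2k)$. In the continuum, give $K_i$ the measure $\omega e^{-b_i/\lambda_n}$. On grids, give it $\lceil\omega N_ne^{-b_i/\lambda_n}\rceil$ points, so that the limit in \eqref{cells} is $\min(b_i,c)=b_i$. The total mass needed is at most $k\omega+k/N_n$, which is eventually less than every $\kappa_n(B_{y_i})$, $i\le k$. So the sets can be chosen one after another.

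After an action $a'\in K_i$, continue with $y_i$. After any other $a'\in A_n$, continue with the first $y_j$, $j>k$, such that $a'\in B_{y_j}$. Let $q(a')$ be the resulting value of $\hat Q_t(u',m',y')$. Define the tilt $\xi_t(u',a')=Q(a')-q(a')$, where
\[
Q(a')=\begin{cases}v+\lambda_n\ln\big(p_i/\kappa_n(K_i)\big),&a'\in K_i,\\ \min(q(a'),\,v-\delta),&\text{otherwise.}\end{cases}
\]
By \eqref{cont} and \eqref{cells}, $|\xi_t|\le2\delta<\eps$ for large $n$, uniformly on $O$. The tilted action value is $Q$. Define $v'$ and $\alpha'$ from it by \eqref{gibbs}. Since
\[
\int_{K_i}e^{(Q-v)/\lambda_n}d\kappa_n=p_i,\qquad 1\le\int e^{(Q-v)/\lambda_n}d\kappa_n\le1+e^{-\delta/\lambda_n},
\]
we have $|v'-v|<\delta$ and $\alpha'(K_i)\ge(1-\delta)p_i$ for large $n$. By \eqref{cont} and $(*)$, the resulting plan $\pi'$ is within $\gamma$ of $\pi$.

\textit{Step 4: The minor players' problem.}
Let $D'$ be the gain from stopping at $u'$, computed with the later tilts and with $\zeta_t=0$. The later tilts are bounded by $\delta$, so Lemma \ref{lem:hat} and \eqref{gam} give $\|D'-\bar D\|_\infty\le2\eps/3$. Hence $D'\ge-\eps$ where $\chi>0$, and $D'\le\eps$ where $\chi<1$. Set
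\[
\zeta_t(\cdot,u')=-\max(-\eps,\min(D',\eps)).
\]
This tilt is continuous in $x$ and does not change $\pi'$. The tilted gain $D'+\zeta_t$ is nonnegative where $\chi>0$ and nonpositive where $\chi<1$, which is \eqref{minor}.

Consistency holds by construction. The family is Borel, since it is built from finitely many Borel families by composition, integration and gluing along a finite Borel partition of $A_n$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1} and \ref{a2}, the following are equivalent for $\pi\in\Pi_0$.
\begin{enumerate}
\item[(a)] $\pi$ is the plan of a $c$-equilibrium.
\item[(b)] For some $\eps_n\to0$ and all large $n$, there are $\eps_n$-tilted level-$n$ equilibria whose plans converge to $\pi$.
\item[(c)] The same holds along a subsequence.
\end{enumerate}
In particular, $\cL(G)\subset\cB^c(G)$.
\end{theorem}

\begin{proof}
Assume (a). By Lemma \ref{lem:rec}, Lemma \ref{lem:lower} applies to $(\emptyset,\pi)$ for every small $\eps$. Taking $\nu'=\nu_0$ and letting $\eps_n\to0$ slowly enough gives (b). Clearly (b) implies (c). Lemmas \ref{lem:upper} and \ref{lem:rec} show that (c) implies (a).
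\end{proof}

\begin{remark}
The burnt money is exactly the entropy term. If the plans converge to $\pi$, then by \eqref{gibbs} and Lemma \ref{lem:hat},
\[
\lambda_n\mathrm{KL}(\alpha^n_0\,|\,\kappa_n)=\int(Q_0^n-V^n_0)\,d\alpha_0^n\ \longrightarrow\ \int\big(\hat Q_0(\emptyset,m,y)-v\big)\,\eta(dy),
\]
which is the expected amount burnt at date $0$.
\end{remark}

\begin{remark}
Grids with $c=0$ always exist. Lemma \ref{lem:grid}, the compactness of $\Pi_0$ and Theorem \ref{thm:main} therefore show that $\cB^0(G)$ is nonempty. The sets $\cB^c(G)$ increase with $c$, and they can differ only if continuation values are not unique. Indeed, suppose that on each $\cE_t^0$, $t\ge1$, the value $v$ is determined by $u$ and $\nu(\pi)$. By backward induction, (E3) then forces $\hat Q_t=v$ in (E2), so $\cB^c(G)=\cB^0(G)$ for all $c$.
\end{remark}

\section{Removing the Perturbation in Generic Games}\label{s5}

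The tilts cannot be dropped for every game. If all rewards vanish, every control is optimal, while \eqref{gibbs} selects the uniform one. We now show that, on grids, such games are exceptional. The main step makes a given regularized equilibrium stable by adding a local congestion cost.

\begin{lemma}\label{lem:stable}
Let $A_n$ be finite, let $U\subset\Pi_0$ be open, and let $\eps>0$ be such that the rewards of $G$ have norm less than $M-3\eps$. Suppose that $G$ has an $\eps$-tilted level-$n$ equilibrium with plan in $U$. Then some game within $3\eps$ of $G$ has a neighborhood in $\mathfrak G$ in which every game has an untilted level-$n$ equilibrium with plan in $U$.
\end{lemma}

\begin{proof}
Absorb the tilts into the rewards. This gives a grid game $G^*$ within $\eps$ of the restriction of $G$, with an equilibrium mean field $\sigma^*=(\mu^*,m^*)$ whose plan lies in $U$.

\textit{Step 1: A game with a unique equilibrium.}
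Define a grid game $G_0$ as follows. In each coefficient of $G^*$ at a history $u$, freeze the measure argument at its value $m_t^*(u)$ or $\mu^*_t(u)$. Then subtract from the stopping reward the cost
\[
\Lambda_t(x,u,\mu)=\sum_j2^{-j}\varphi_j(x)\int\varphi_j\,d(\mu-\mu^*_t(u)).
\]
The games $G_0$ and $G^*$ agree along $\sigma^*$, so $\sigma^*$ is an equilibrium of $G_0$ with the same plan.

We show that it is the only one, by the monotonicity argument of \cite{LL}. In $G_0$, neither the major player's control nor the transitions depend on the mean field. Let $\sigma$ be an equilibrium, and let $u\in W_t$ satisfy $\nu_t(u)=\nu^*_t(u)$. In the subgame at $u$, both $\sigma$ and $\sigma^*$ then arise from randomized stopping rules for the same process. Each is optimal against its own cost, and the cost of $\sigma^*$ is zero. Adding the two optimality inequalities cancels the frozen rewards and leaves
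\[
\sum_{s\ge t}\sum_{u'}p_s(u'\,|\,u)\,\|\mu_s(u')-\mu^*_s(u')\|_*^2\le0,
\]
where $p_s(\cdot\,|\,u)$ is the law of the history at date $s$ given $u$. The term $s=t$ gives $\mu_t(u)=\mu_t^*(u)$. Hence $m_t(u)=m_t^*(u)$, and $\nu_{t+1}=\nu_{t+1}^*$ at all successors of $u$. Forward induction gives $\sigma=\sigma^*$.

By Lemma \ref{lem:grid} and compactness, every grid game near $G_0$ has an equilibrium, and all its equilibria tend to $\sigma^*$ as the game tends to $G_0$.

\textit{Step 2: Localization.}
For each coefficient and history, take a continuous cutoff $\psi:\cM\to[0,1]$ that equals $1$ near the frozen measure. If the supports are small enough, $G_1=\psi G_0+(1-\psi)G^*$ is within $\eps$ of $G^*$. Take further cutoffs $\psi'$, equal to $1$ near the frozen measures and supported in $\{\psi=1\}$. For a grid game $G'$ put
\[
G''=\psi'G'+(1-\psi')G_0=G_0+\psi'(G'-G_1).
\]
If $G'$ is close to $G_1$, then $G''$ is close to $G_0$. By Step 1, $G''$ has an equilibrium $\sigma$ so close to $\sigma^*$ that $\psi'=1$ along $\sigma$ and its plan lies in $U$. The games $G'$ and $G''$ agree along $\sigma$, so $\sigma$ is an equilibrium of $G'$ with that plan.

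\textit{Step 3: Extension.}
The grid game $G_1$ is within $2\eps$ of the restriction of $G$. Interpolate between its coefficients and those of $G$, using cutoffs with small disjoint supports around the finitely many grid points $u$ or $(u,a)$. By uniform continuity, this extends $G_1$ to a game within $3\eps$ of $G$. Restriction to the grid is continuous, so Step 2 applies to every game near this extension.
\end{proof}

\begin{theorem}\label{thm:generic}
Fix a sequence of grids and weights as in Assumption \ref{a2}(i). Then $\cL(G)=\cB^c(G)$ for all $G$ in a residual subset of $\mathfrak G$.
\end{theorem}

\begin{proof}
Let $U$ range over a countable base of $\Pi_0$, and $k$ over the positive integers. Let $\mathcal O(U,k)$ be the interior of the set of games that have, for some $n\ge k$, an untilted level-$n$ equilibrium with plan in $U$. The boundary of an open set is nowhere dense. So the games lying on none of the boundaries $\partial\mathcal O(U,k)$ form a residual set.

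Let $G$ be such a game, and let $\pi\in\cB^c(G)\cap U$. By Theorem \ref{thm:main} and Lemma \ref{lem:stable}, $G$ lies in the closure of $\mathcal O(U,k)$ for every $k$. It therefore lies in $\mathcal O(U,k)$. Shrinking $U$ to $\pi$ and letting $k\to\infty$ gives $\pi\in\cL(G)$. The other inclusion is part of Theorem \ref{thm:main}.
\end{proof}

The next result shows that the extra limits for $c>0$ are not confined to exceptional games.

\begin{proposition}\label{prop:open}
Let $c>0$, and take $\beta<c$ in Example \ref{ex:coord}. For every game $G$ close enough to that example, $\cB^c(G)$ contains a plan whose law of play is not that of any relaxed equilibrium or $0$-equilibrium. In the continuum case, $\cL(G)$ also contains such a plan.
\end{proposition}

\begin{proof}
Let the rewards be within $r$ of those of the example, where $6r<\min(\beta,c-\beta)$. There are no chance moves, so in a relaxed equilibrium or $0$-equilibrium the major player's total reward is almost surely constant. This reward is a continuous function of the play. It suffices to find plans under which it is not constant before burning.

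Staying at date $0$ remains strictly optimal, and both outcomes at date $1$ remain strict equilibria of the population. If the mass $i\in\{0,1\}$ stays at date $1$, the major player's total reward is within $3r$ of $i\beta$. Let $q_i(a)$ be its maximum over $a_1$ when $a_0=a$. Choose a maximizer $a^*$ of $q_0$, and let
\[
b=q_1(a^*)-q_0(a^*)\in(0,c).
\]
Let the population stay if and only if she plays $a^*$ and burns $b$. It is then optimal for her to play $a^*$ and to burn $b$ or $0$ with equal probabilities. This is the required $c$-equilibrium.

In the continuum, let the population stay if and only if $a_0\le s$. The mass that \eqref{gibbs} gives to $[0,s]$ is continuous in $s$, so it equals $1/2$ for some $s$. This is a level-$n$ equilibrium. Under it, and under any limit plan, her total reward is at most $3r$ with probability $1/2$ and at least $\beta-3r$ with probability $1/2$.
\end{proof}

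\section{A Game in Which Burning Is Unavoidable}\label{s6}

In Example \ref{ex:coord}, other regularized equilibria do converge to relaxed equilibria. In the following game there is no such choice.

Fix $\theta\in(0,1)$. Let $T=2$ and $A=[0,1]$, and let $S^0$ be a singleton. There are two types of minor players, $S=\{1,2\}$, each of mass $1/2$, and types never change. Write $m[i]=2m(\{i\})$. The rewards are $f^0_t=0$, $g^0=\mu[2]$, $g_t=0$ and
\[
\begin{array}{c|cc}
 & f_0 & f_1\\ \hline
\text{type }1 & \theta-2 & 2-m[2]\\
\text{type }2 & 1 & m[1]-a_0
\end{array}
\]
Let $\rho$ be the fraction of type 1 that stays at date $0$. Let $w(a_0)$ be the fraction of type 2 that stays at date $1$. Type 2 stays at date $0$, and type 1, if still active, stays at date $1$. So the major player earns $w(a_0)$, and \eqref{minor} reduces to
\begin{gather}
w(a)=1\text{ if }a<\rho,\qquad w(a)=0\text{ if }a>\rho,\label{w}\\
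\mathbb E[w]\le\theta\text{ if }\rho>0,\qquad\mathbb E[w]\ge\theta\text{ if }\rho<1.\label{rho}
\end{gather}
Her \emph{regret} at level $n$ is $\max_{A_n}w-\mathbb E[w]$.

\begin{theorem}\label{thm:example}
In this game the following hold.
\begin{enumerate}
\item[(i)] A perfect relaxed equilibrium exists. In every relaxed equilibrium, and in every $0$-equilibrium, $a_0=\rho$ almost surely.
\item[(ii)] Let Assumption \ref{a2} hold with $A_n=\{1/N_n,2/N_n,\dots,1\}$ or $A_n=[0,1]$, and put
\[
s=\max(\theta,\min(c,1)),\qquad q=\theta/s.
\]
Level-$n$ equilibria exist. Along every sequence of them,
\[
\rho\to0,\qquad\alpha_0\to q\,\delta_0+(1-q)\,\kappa,\qquad\text{regret}\to s-\theta.
\]
\end{enumerate}
In particular, if $\theta<c$, no limit of regularized equilibria has the law of play of a relaxed equilibrium, of a $0$-equilibrium, or of a mixture of these.
\end{theorem}

\begin{proof}
(i) The choices $\rho=0$, $\alpha_0=\delta_0$ and $w=\mathbf 1_{\{0\}}$ give a perfect relaxed equilibrium. In any equilibrium of either kind, \eqref{w} holds almost surely, and the major player's optimality makes $w$ almost surely a constant $\bar w$. If $\rho>0$, then $\bar w<1$ by \eqref{rho}, so $a_0\ge\rho$ almost surely. If $\rho<1$, then $\bar w>0$, so $a_0\le\rho$ almost surely. The first inequality is trivial when $\rho=0$, and the second when $\rho=1$.

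(ii) The action at date $1$ is irrelevant, so $\alpha_0$ is proportional to $e^{w/\lambda_n}\kappa_n$. If $\rho=0$, then $\mathbb E[w]=0$. If $\rho=1$, then $\mathbb E[w]\ge1-1/N_n$. For large $n$ both contradict \eqref{rho}, so
\[
0<\rho<1,\qquad\mathbb E[w]=\theta.
\]
On grids, equilibria exist by Lemma \ref{lem:grid}. In the continuum, $\mathbb E[w]=\theta$ has the unique solution
\[
\rho=\frac{\theta}{\theta+(1-\theta)e^{1/\lambda_n}},
\]
and this is an equilibrium.

Let $B=A_n\cap[0,\rho]$, $q_n=\alpha_0(B)$ and $s_n=\max_{A_n}w$. The set $B$ is nonempty, and $w=0$ off $B$. On $B$ we have $w=s_n$, except possibly at $\rho$. That point is null in the continuum. On a grid, with $d=s_n-w(\rho)$, it satisfies $d\,\alpha_0(\{\rho\})\le de^{-d/\lambda_n}\le\lambda_n$. Hence $s_nq_n\to\theta$. Pass to any subsequence along which $s_n\to s'$, $q_n\to q'$, and one of the following cases holds throughout.

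\textit{Case 1: $B$ is a single point.} Then we are on a grid, $\rho<2/N_n$, and
\[
q_n=\frac{e^{s_n/\lambda_n}}{e^{s_n/\lambda_n}+N_n-1}.
\]
From $s'q'=\theta$ we get $s'\ge\theta$ and $q'>0$, and the latter forces $c\le s'\le1$. If $s'>c$, then $q'=1$ and $s'=\theta$. Thus $s'=\max(\theta,c)=s$.

\textit{Case 2: $B$ has more than one point.} Then $s_n=1$ and $q'=\theta<1$. Since
\[
\frac{q_n}{1-q_n}\ge\tfrac12\kappa_n(B)\,e^{1/\lambda_n},
\]
we have $\kappa_n(B)=O(e^{-1/\lambda_n})$. This implies $\rho\to0$ and, as $\kappa_n(B)\ge1/N_n$, also $c\ge1$. Thus $s'=1=s$.

So $\rho\to0$, $s_n\to s$ and $q_n\to q$ along the whole sequence. Off $B$, the law $\alpha_0$ is proportional to $\kappa_n$, and the regret is $s_n-\theta$. This proves (ii).

Finally, if $\theta<c$ then $q<1$. In the limit $a_0\ne\rho$ with probability $1-q$, which is incompatible with (i).
\end{proof}

\begin{remark}
In the continuum the failure does not depend on the form of the entropy. Conditions \eqref{w} and \eqref{rho} give regret $1-\theta$ whenever $\alpha_0$ has no atoms. So every regularization of the major player's problem that forces her control to have a density fails in this game.
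\end{remark}

\begin{remark}
The error can also reach the population's first decision and the major player's payoff. Let $\theta<c$. Add a third type, give each type mass $1/3$, and put $m[i]=3m(\{i\})$. Give type 3 the rewards $f_0=-2-(1-q)/4$ and $f_1=2+a_0-m[1]$. Its gain from staying at date $0$ is $\mathbb E[a_0]-\rho-(1-q)/4$. By Theorem \ref{thm:example}, it stops at once in every relaxed equilibrium, and it stays in every level-$n$ equilibrium for large $n$. Adding $Km[3]$ to $f_0^0$ changes no incentives. The major player's expected reward without the entropy term then tends to $\theta+K$, for any prescribed $K\in\mathbb R$, while all her equilibrium rewards lie in $[0,1]$.
\end{remark}

\appendix
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:hat}]
On compact metric spaces, integrating a jointly continuous function against a weakly continuous kernel gives a continuous function. The first assertion follows by backward induction. Continuity of $D_t$ in $x$ follows in the same way, using dominated convergence in $a$.

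The plan records the tilted values, so $Q_t-\hat Q_t=\xi_t$. Next, $\phi_T=\hat\phi_T$ along the profile. Suppose that $|\phi_{t+1}-\hat\phi_{t+1}|\le\eps$. Then the two values of staying at date $t$ differ by at most $\eps$, which is the bound on $D_t$. The two values of stopping differ by $\zeta_t$. Taking maxima gives $|\phi_t-\hat\phi_t|\le\eps$. The bound on $D_t$ thus uses only the tilts $\zeta_s$ with $s>t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Existence is essentially \cite[Theorem 4.4]{YZZZ}, with the history as the major player's state. We give a proof that covers all histories.

The mean fields $\sigma$ with $\mu_t(u)+m_t(u)\in\cM$ and $m_T=0$ form a compact convex set. Given $\sigma$, define $\nu_t$ as in \eqref{cons}, then $V_t$ and $\alpha_t$ by \eqref{gibbs}, and then $D_t$ by \eqref{gap}. There are finitely many histories, so these objects and the plan depend continuously on $\sigma$ and on the game, with $D_t(\cdot,u)$ in the supremum norm.

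Let $\Phi(\sigma)$ be the set of mean fields $\sigma'$ such that, at each history, $\mu'+m'=\nu_t(u)$ and, if $t<T$,
\[
\int D_t^-\,d\mu'+\int D_t^+\,dm'=0.
\]
This set is convex. It is nonempty, since for $t<T$ we may take $\mu'=\mathbf 1_{\{D_t\ge0\}}\nu_t(u)$. Its graph is closed, jointly in the game. The equilibria are the fixed points of $\Phi$, and one exists by the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
The set $\cE_T^c$ is closed. If $\cE_{t+1}^c$ is closed, then $F_t$ has a closed graph. Condition (E1) passes to limits by continuity, and (E3) by the compactness of $\mathcal Y_t$. Condition (E2) does too: if $\eta_k\to\eta$, every point of $\supp\eta$ is a limit of points of $\supp\eta_k$. So $\cE^c_t$ is compact.

Take a $c$-equilibrium. We show by backward induction that its plan at each extended history, paired with the underlying $u\in W_t$, lies in $\cE_t^c$. As in Lemma \ref{lem:hat}, $D_t=\hat D_t$ along the profile, so (E1) holds. Every move $(a,b,s)$ leads to some $y\in F_t(u,m)$ with $\hat Q_t(u,m,y)-b\le v$, and equality holds almost surely. The moves with $b=0$ give (E3). The almost sure equality gives (E2), because (E2) describes a closed set of $y$.

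Conversely, let $(\emptyset,\pi_0)\in\cE_0^c$ with $\nu(\pi_0)=\nu_0$. For $(u,\pi)\in\cE_t^c$ and $a\in A$, the continuations allowed in (E3) form a nonempty set, and this correspondence has a compact graph. By the Kuratowski--Ryll-Nardzewski theorem \cite[Theorem 18.13]{AB}, it has a Borel selection $\underline y_t(u,\pi,a)$. By the Borel isomorphism theorem, we may identify the messages at date $t$ with the elements of $\Pi_{t+1}^{S^0}$. A move is then a pair $(y,b)$ with $y\in\mathcal Y_t$.

Assign $\pi_0$ to the empty history and proceed forward. Suppose that $\pi=(\mu,m,v,\eta)$ is assigned to a history, with $(u,\pi)\in\cE_t^c$. The population plays $(\mu,m)$. The major player draws $y$ from $\eta$ and burns $\hat Q_t(u,m,y)-v$, which is feasible by (E2). After an arbitrary move $(y,b)$ with action $a$, assign to the successor histories the plans listed in $y$ if
\[
y\in F_t(u,m)\quad\text{and}\quad\hat Q_t(u,m,y)-b\le v.
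\]
Otherwise assign the plans listed in $\underline y_t(u,\pi,a)$.

This profile is Borel and consistent. By backward induction, no move is worth more than $v$, the prescribed moves are worth exactly $v$, and the plan at each history is the assigned one. So \eqref{major} holds, and (E1) gives \eqref{minor}.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{APS} D.~Abreu, D.~Pearce and E.~Stacchetti, \emph{Toward a theory of discounted repeated games with imperfect monitoring}, Econometrica, 58 (1990).
\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.
\bibitem{BWYZ} E.~Bayraktar, Z.~Wang, X.~Yu and K.~Zhang, \emph{Equilibrium for time-inconsistent mean field games: a systematic analysis by entropy regularization}, arXiv:2605.14363.
\bibitem{BD} E.~Ben-Porath and E.~Dekel, \emph{Signaling future actions and the potential for sacrifice}, J. Econom. Theory, 57 (1992).
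\bibitem{BDT} G.~Bouveret, R.~Dumitrescu and P.~Tankov, \emph{Mean-field games of optimal stopping: a relaxed solution approach}, SIAM J. Control Optim., 58 (2020).
\bibitem{CDL} R.~Carmona, F.~Delarue and D.~Lacker, \emph{Mean field games of timing and models for bank runs}, Appl. Math. Optim., 76 (2017).
\bibitem{CZ} R.~Carmona and X.~Zhu, \emph{A probabilistic approach to mean field games with major and minor players}, Ann. Appl. Probab., 26 (2016).
\bibitem{DDFX} J.~Dianetti, R.~Dumitrescu, G.~Ferrari and R.~Xu, \emph{Entropy regularization in mean-field games of optimal stopping}, arXiv:2509.18821.
\bibitem{FP} G.~Ferrari and A.~Pajola, \emph{Existence of strong randomized equilibria in mean-field games of optimal stopping with common noise}, arXiv:2507.19123.
\bibitem{FKM} D.~Fudenberg, D.~Kreps and E.~Maskin, \emph{Repeated games with long-run and short-run players}, Rev. Econom. Stud., 57 (1990).
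\bibitem{FL} D.~Fudenberg and D.~Levine, \emph{Limit games and limit equilibria}, J. Econom. Theory, 38 (1986).
\bibitem{HRR} C.~Harris, P.~Reny and A.~Robson, \emph{The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization}, Econometrica, 63 (1995).
\bibitem{Huang} M.~Huang, \emph{Large-population LQG games involving a major player: the Nash certainty equivalence principle}, SIAM J. Control Optim., 48 (2010).
\bibitem{HMC} M.~Huang, R.~Malham\'e and P.~Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006).
\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007).
\bibitem{Man} A.~Manelli, \emph{Cheap talk and sequential equilibria in signaling games}, Econometrica, 64 (1996).
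\bibitem{MW} L.-G. Mattsson and J.~Weibull, \emph{Probabilistic choice and procedurally bounded rationality}, Games Econom. Behav., 41 (2002).
\bibitem{MP} R.~McKelvey and T.~Palfrey, \emph{Quantal response equilibria for extensive form games}, Exp. Econ., 1 (1998).
\bibitem{Ng} K.~Nguyen, V.~Iverson, S.~Wijetunga, W.~Chang and G.~Wang, \emph{Tight rates of approximation of mixed Nash equilibria by entropy regularization in continuous games}, Proc. UAI, PMLR 337 (2026), 4855--4872.
\bibitem{Nutz} M.~Nutz, \emph{A mean field game of optimal stopping}, SIAM J. Control Optim., 56 (2018).
\bibitem{PP} G.~Pflug and A.~Pichler, \emph{A distance for multistage stochastic optimization models}, SIAM J. Optim., 22 (2012).
\bibitem{vD} E.~van Damme, \emph{Stable equilibria and forward induction}, J. Econom. Theory, 48 (1989).
\bibitem{WJ} W.-T. Wu and J.-H. Jiang, \emph{Essential equilibrium points of $n$-person non-cooperative games}, Sci. Sinica, 11 (1962).
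\bibitem{YZZZ} X.~Yu, J.~Zhang, K.~Zhang and Z.~Zhou, \emph{Major-minor mean field game of stopping: an entropy regularization approach}, arXiv:2501.08770.
\bibitem{ZZ} J.~Zhang and Z.~Zhou, \emph{Stackelberg stopping games}, arXiv:2507.19746.
\end{thebibliography}
}

\end{document}
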